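\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\renewenvironment{abstract}{\section*{Abstract}\small}{}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{notation}[definition]{Notation}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{remark}[definition]{Remark}

\newcommand{\nm}{\mathrel{|}\joinrel\sim}
\newcommand{\cd}[1]{\ensuremath{({\nm}#1)}}
\newcommand{\Cn}[1]{{\vdash}(#1)}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\step}[1]{\par\smallskip\noindent\textit{#1}}

\title{A Short Proof of the Characterizations of\\
Preferential-discriminative Consequence Relations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A preferential-discriminative consequence relation accepts a formula when all preferred models of the premises satisfy it and not all of them satisfy its negation. J.~Ben-Naim characterized six families of such relations. He assumed that there are finitely many valuations, that the connectives obey the usual satisfaction and De Morgan rules, and either that the choice of preferred models preserves consistency or that negation meets a further assumption. We give a short, self-contained proof of all six characterizations, with his conditions unchanged. The proof uses finiteness only through compactness of the basic consequence relation. So, his other assumptions being kept, the characterizations extend to compact frameworks. An example shows that compactness cannot in turn be omitted.
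\end{abstract}

\section{Introduction}

Two semantic devices are commonly used to reason from imperfect information. Many-valued valuations, such as those of $\mathcal{FOUR}$ \cite{Bel77} and $J_3$ \cite{DdC70}, give models to contradictory premises. Keeping only the preferred models of the premises \cite{KLM90,Sch04} makes up for what the premises leave unsaid. When the two are combined, as in \cite{Pri91}, a formula and its negation may both be concluded. Discarding all such pairs yields a \emph{preferential-discriminative} consequence relation. A similar policy underlies the argumentative inference of \cite{BDP93}.

The main results of Ben-Naim's paper \cite{BN05a} are characterizations of these relations. His Proposition~36 treats four families in which the preferred models form definable sets, and his Proposition~42 treats two families without that restriction. (Numbers refer to the arXiv version.) The difficulty is that the discarded conclusions must be recovered from those that remain.

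His solution takes three lemmas with twenty-eight items in all. Unwanted valuations are removed in layers. Each layer is enumerated, and nested inductions build a single formula whose negation excludes all the layers. Another induction matches this construction with a syntactic one. Finally, one case calls for a further auxiliary set of formulas and a descent on the number of models. Both the enumeration and the descent rely on the set of valuations being finite. The same techniques are applied to pivotal relations in \cite{BN05b}. We know of no other proof.

We replace this machinery by two short lemmas. Call a formula \emph{withheld} if it follows from the premises together with the conclusions, but is not itself a conclusion. The only possible reason for withholding a formula is that its negation holds in the preferred models. So we add the negations of all withheld formulas at once. One such step is enough, because any other formula that has to be discarded becomes withheld when we take its disjunction with a withheld formula. The descent is replaced by one application of Ben-Naim's assumption on negation, to a formula $\alpha\wedge\neg\alpha$. Our lemmas never enumerate or count valuations, and this is why compactness can replace finiteness.

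The framework, the conditions, and the choice functions used for the representation are Ben-Naim's. Some individual steps also come from his proof, and we point them out where they occur. None of his results is assumed.

Section~\ref{background} fixes the definitions. Sections~\ref{dp} and~\ref{nondp} prove the characterizations, Section~\ref{limit} gives the example about compactness, and Section~\ref{conclusion} concludes.

\section{Background}\label{background}

Apart from the assumption $(A1')$, the notions in this section are those of \cite{BN05a}.

\subsection{Semantic structures}

\subsubsection{Definitions and properties}

Throughout, $\cF$ is the set of formulas of a language whose connectives include a unary $\neg$ and binary $\vee$ and $\wedge$. We fix a \emph{semantic structure} $\langle\cF,\cV,\models\rangle$, that is, a set $\cV$ of valuations and a relation ${\models}\subseteq\cV\times\cF$.

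\begin{notation}
For $\Gamma\subseteq\cF$ and $V\subseteq\cV$, put
\begin{align*}
M_\Gamma&:=\{v\in\cV: v\models\alpha\text{ for all }\alpha\in\Gamma\},
& \Cn{\Gamma}&:=T(M_\Gamma),\\
T(V)&:=\{\alpha\in\cF: V\subseteq M_\alpha\},
& \bD&:=\{M_\Delta:\Delta\subseteq\cF\},\\
T_d(V)&:=\{\alpha\in T(V):\neg\alpha\notin T(V)\},
& \bC&:=\{U\subseteq\cV: T_d(U)=T(U)\}.
\end{align*}
Commas between sets of formulas denote unions, and braces around a single formula are omitted. The set $\Gamma$ is \emph{consistent} iff $M_\Gamma\in\bC$, i.e.\ iff $\Cn{\Gamma}$ contains no formula together with its negation.
\end{notation}

\begin{remark}
We use these immediate facts without comment. The set $T(V)$ is closed under $\vdash$. We have $\Delta\subseteq\Cn{\Gamma}$ iff $M_\Gamma\subseteq M_\Delta$. If $V\in\bD$, then $V=M_{T(V)}$. Finally, $T(V)$ determines both $T_d(V)$ and whether $V\in\bC$.
\end{remark}

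\begin{definition}
A semantic structure may satisfy the following assumptions, where $\Gamma$, $\alpha$, $\beta$ are universally quantified.
\begin{description}
\item[$(A1)$] $\cV$ is finite.
\item[$(A1')$] (Compactness) If $\alpha\in\Cn{\Gamma}$, then $\alpha\in\Cn{\Gamma_0}$ for some finite $\Gamma_0\subseteq\Gamma$.
\item[$(A2)$] If $\alpha\notin\Cn{\Gamma}$ and $\neg\alpha\notin\Cn{\Gamma}$, then $M_\Gamma\cap M_\alpha\not\subseteq M_{\neg\alpha}$.
\item[$(A3)$] $M_{\alpha\vee\beta}=M_\alpha\cup M_\beta$, \ $M_{\alpha\wedge\beta}=M_\alpha\cap M_\beta$, \ $M_{\neg\neg\alpha}=M_\alpha$,\\
$M_{\neg(\alpha\vee\beta)}=M_{\neg\alpha}\cap M_{\neg\beta}$, \ and \ $M_{\neg(\alpha\wedge\beta)}=M_{\neg\alpha}\cup M_{\neg\beta}$.
\end{description}
\end{definition}

\begin{remark}\label{finite}
$(A1)$ implies $(A1')$. Indeed, if $\alpha\in\Cn{\Gamma}$, then each $v\notin M_\alpha$ fails to satisfy some member of $\Gamma$. Picking one such member for each $v$ gives $\Gamma_0$.
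\end{remark}

\subsubsection{The structures of $\mathcal{FOUR}$ and $J_3$}\label{many}

The truth values are $\mathbf f=\{0\}$, $\mathbf t=\{1\}$, $\top=\{0,1\}$, and $\bot=\emptyset$. A valuation $v$ of $\mathcal{FOUR}$ gives arbitrary values to the atoms of a propositional language, and gives $\mathbf t$ and $\mathbf f$ to the constants \textit{true} and \textit{false}. Negation exchanges $0$ and $1$. The value of a disjunction contains $1$ iff that of some disjunct does, and contains $0$ iff those of both disjuncts do. Conjunction is dual. We put $v\models\alpha$ iff $1\in v(\alpha)$. The valuations of $J_3$ are those that give $\bot$ to no atom, and hence to no formula.

Any set of valuations of $\mathcal{FOUR}$ satisfies $(A3)$. Any set of valuations of $J_3$ also satisfies $(A2)$, since there $v\not\models\neg\alpha$ implies $v\models\alpha$. With infinitely many atoms, the full structures of $\mathcal{FOUR}$ and $J_3$ violate $(A1)$. But they satisfy $(A1')$ by Tychonoff's theorem, as $\cV$ is a product of finite discrete spaces in which each $M_\alpha$ is clopen.

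\subsection{Choice functions}

\begin{definition}
A \emph{choice function} is a map $\mu:\bD\to\mathcal P(\cV)$ with $\mu(V)\subseteq V$ for all $V\in\bD$. With $U$ and $V$ ranging over $\bD$, it is called:
\begin{itemize}
\item \emph{coherent} iff $U\subseteq V$ implies $\mu(V)\cap U\subseteq\mu(U)$;
\item \emph{locally monotonic} (LM) iff $\mu(V)\subseteq U\subseteq V$ implies $\mu(U)\subseteq\mu(V)$;
\item \emph{definability preserving} (DP) iff all its values lie in $\bD$;
\item \emph{coherency preserving} (CP) iff $V\in\bC$ implies $\mu(V)\in\bC$.
\end{itemize}
\end{definition}

The link between the first two properties and preference relations is established in \cite{Sch00}. We will not need it.

\subsection{Preferential-discriminative consequence relations}

From now on, $\nm$ is an arbitrary relation on $\mathcal P(\cF)\times\cF$, and
$K_\Gamma:=\{\alpha\in\cF:\Gamma\nm\alpha\}$.

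\begin{definition}
A choice function $\mu$ \emph{represents} $\nm$ iff $K_\Gamma=T_d(\mu(M_\Gamma))$ for all $\Gamma\subseteq\cF$. The relation is \emph{preferential-discriminative} iff some coherent choice function represents it. Any of the prefixes CP, DP, LM are additional requirements on that same function.
\end{definition}

\section{Contributions}

Propositions~\ref{main} and~\ref{general} below are Propositions~36 and~42 of \cite{BN05a}, with $(A1')$ in place of $(A1)$. By Remark~\ref{finite}, they contain the original statements.

\subsection{The definability preserving case}\label{dp}

\begin{notation}
Let $\Gamma\subseteq\cF$. Put
\[
B_\Gamma:=\Cn{\Gamma,K_\Gamma},\qquad N_\Gamma:=B_\Gamma\setminus K_\Gamma .
\]
So $N_\Gamma$ is the set of withheld formulas. Ben-Naim's conditions involve the set $H(\Gamma):=\bigcup_{i\geq1}H_i(\Gamma)$, where
\begin{align*}
S_i(\Gamma)&:=\Cn{\Gamma,K_\Gamma,H_1(\Gamma),\ldots,H_{i-1}(\Gamma)},\\
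H_i(\Gamma)&:=\{\neg\beta:\beta\in S_i(\Gamma)\setminus K_\Gamma\text{ and }\neg\beta\notin S_i(\Gamma)\}.
\end{align*}
In particular, $S_1(\Gamma)=B_\Gamma$. Finally, put
\[
E_\Gamma:=M_{\Gamma,K_\Gamma,H(\Gamma)},\qquad
W_\Gamma:=M_{B_\Gamma,\{\neg\beta\,:\,\beta\in N_\Gamma\}} .
\]
\end{notation}

If $\beta\in N_\Gamma$, then $\neg\beta$ lies in $B_\Gamma$ or in $H_1(\Gamma)$. Hence
\begin{equation}\label{EW}
E_\Gamma\subseteq W_\Gamma\subseteq M_\Gamma .\tag{$*$}
\end{equation}

\begin{definition}
The following conditions are those of \cite{BN05a}, with their original labels. They are required for all $\Gamma,\Delta\subseteq\cF$ and $\alpha,\beta\in\cF$.
\begin{description}
\item[\cd0] If $\Cn{\Gamma}=\Cn{\Delta}$, then $K_\Gamma=K_\Delta$.
\item[\cd6] If $\beta\in N_\Gamma$ and $\neg\alpha\in\Cn{B_\Gamma,\neg\beta}$, then $\alpha\notin K_\Gamma$.
\item[\cd7] If $\beta\in N_\Gamma$ and $\alpha\in\Cn{B_\Gamma,\neg\beta}\setminus K_\Gamma$, then $\beta\vee\alpha\notin K_\Gamma$.
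\item[\cd8] If $\alpha\in K_\Gamma$, then $\neg\alpha\notin B_\Gamma$.
\item[\cd9] If $\Delta\subseteq\Cn{\Gamma}$, then $K_\Gamma\cup H(\Gamma)\subseteq\Cn{\Delta,K_\Delta,H(\Delta),\Gamma}$.
\item[\cd{10}] If $\Gamma\subseteq\Cn{\Delta}\subseteq\Cn{\Gamma,K_\Gamma,H(\Gamma)}$, then $K_\Gamma\cup H(\Gamma)\subseteq\Cn{\Delta,K_\Delta,H(\Delta)}$.
\item[\cd{11}] If $\Gamma$ is consistent, then $K_\Gamma$ is consistent and $\Gamma\subseteq K_\Gamma=\Cn{K_\Gamma}$.
\end{description}
\end{definition}

\begin{proposition}\label{main}
Assume $(A1')$ and $(A3)$. Then:
\begin{description}
\item[$(0)$] $\nm$ is CP DP preferential-discriminative iff it satisfies \cd0, \cd6--\cd9, and \cd{11};
\item[$(1)$] $\nm$ is CP DP LM preferential-discriminative iff it satisfies \cd0 and \cd6--\cd{11}.
\end{description}
If $(A2)$ is assumed as well, then:
\begin{description}
\item[$(2)$] $\nm$ is DP preferential-discriminative iff it satisfies \cd0 and \cd6--\cd9;
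\item[$(3)$] $\nm$ is DP LM preferential-discriminative iff it satisfies \cd0 and \cd6--\cd{10}.
\end{description}
\end{proposition}

The proof comes after two lemmas. Each concerns a single set $\Gamma$, so in their proofs we write $K,B,N,E,W$ without the index.

The first lemma recovers the theory of the chosen valuations from the conclusions. Its item~$(0)$ is checked as in \cite[Lemma~40]{BN05a}, and item~$(1)$ is a syntactic counterpart of item~$(4)$ there. The formula $\beta\vee\neg\alpha$ is used there for inconsistent $\Gamma$. Here it serves in every case.

\begin{lemma}\label{recover}
Assume $(A3)$. Let $V\subseteq M_\Gamma$ be such that $K_\Gamma=T_d(V)$. Then:
\begin{description}
\item[$(0)$] \cd6, \cd7, and \cd8 hold for this $\Gamma$;
\item[$(1)$] $V\subseteq E_\Gamma$;
\item[$(2)$] if $V\in\bC$, or $\Gamma$ is inconsistent, or $(A2)$ holds, then $T(V)=T(E_\Gamma)$.
\end{description}
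\end{lemma}

\begin{proof}
The set $T:=T(V)$ is closed under $\vdash$ and contains $\Gamma$ and $K$, so $B\subseteq T$. From $K=T_d(V)$ we get, for every $\alpha$:
\begin{center}
(a) if $\neg\alpha\in T$, then $\alpha\notin K$;\qquad
(b) if $\alpha\in T\setminus K$, then $\neg\alpha\in T$.
\end{center}

\step{Proof of $(0)$.}
Condition \cd8 follows from (a). Let $\beta\in N$. By (b), $\neg\beta\in T$, so $\Cn{B,\neg\beta}\subseteq T$. Thus \cd6 follows from (a) too. If $\alpha\in\Cn{B,\neg\beta}\setminus K$, then $\neg\alpha\in T$ by (b). So $\neg(\beta\vee\alpha)\in T$ by $(A3)$, and (a) gives \cd7.

\step{Proof of $(1)$.}
If $H_j(\Gamma)\subseteq T$ for all $j<i$, then $S_i(\Gamma)\subseteq T$, and so $H_i(\Gamma)\subseteq T$ by (b). Hence $H(\Gamma)\subseteq T$, and $V\subseteq E$.

\step{Proof of $(2)$.}
By $(1)$, we have $K\subseteq T(E)\subseteq T$. So let $\alpha\in T\setminus K$; we must show $E\subseteq M_\alpha$. By (b), $\neg\alpha\in T$. In particular, $V\notin\bC$.

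We first find $\beta\in B$ with $\neg\beta\in T$. If $\Gamma$ is inconsistent, take any $\beta$ with $\beta,\neg\beta\in\Cn{\Gamma}$. Otherwise $(A2)$ holds. Put $\gamma:=\alpha\wedge\neg\alpha$. By $(A3)$,
\[
V\subseteq M_{\neg\neg\gamma}=M_\gamma\subseteq M_{\neg\gamma}.
\]
By the last inclusion, $(A2)$ applied to $B$ and $\gamma$ forces one of $\gamma$, $\neg\gamma$ to lie in $B$. Each of them has its negation in $T$, so we have found $\beta$.

Now put $\delta:=\beta\vee\neg\alpha$. By $(A3)$, $\delta\in B$ and $M_{\neg\delta}=M_{\neg\beta}\cap M_\alpha\supseteq V$. So $\delta\in N$ by (a). Therefore, by \eqref{EW}, $E\subseteq W\subseteq M_{\neg\delta}\subseteq M_\alpha$.
\end{proof}

The second lemma is a converse of item~$(0)$. For finite $\cV$ it is the last item of \cite[Lemma~39]{BN05a}, where \cd7 is also used to form disjunctions. We apply that condition to $N$ as a whole, instead of constructing a particular formula.

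\begin{lemma}\label{exist}
Assume $(A1')$ and $(A3)$. If \cd6, \cd7, and \cd8 hold for $\Gamma$, then $K_\Gamma=T_d(E_\Gamma)$ and $E_\Gamma=W_\Gamma$.
\end{lemma}

\begin{proof}
It suffices to show $K=T_d(W)$, for then $E=W$ by \eqref{EW} and Lemma~\ref{recover}~$(1)$.

\step{Case 1: $N=\emptyset$.}
Then $T(W)=B=K$, and $T_d(W)=T(W)$ by \cd8.

\step{Case 2: $N\neq\emptyset$.}
By $(A3)$, $\beta\in B$ implies $\beta\vee\alpha\in B$. So \cd7 says:
\begin{center}
(c) if $\beta\in N$ and $\alpha\in\Cn{B,\neg\beta}\setminus K$, then $\beta\vee\alpha\in N$.
\end{center}
In particular, $N$ is closed under $\vee$. By $(A1')$, each member of $T(W)$ follows from $B$ and some $\neg\beta_1,\ldots,\neg\beta_r$, with $r\geq1$ and all $\beta_j\in N$. Taking the disjunction of the $\beta_j$ and using $(A3)$, we obtain:
\begin{center}
(d) each member of $T(W)$ lies in $\Cn{B,\neg\beta}$ for some $\beta\in N$.
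\end{center}
If $\alpha\in K$, then $\alpha\in T(W)$, while $\neg\alpha\notin T(W)$ by (d) and \cd6. So $\alpha\in T_d(W)$.

If $\alpha\in T(W)\setminus K$, then by (d) and (c) there is $\beta$ with $\beta\vee\alpha\in N$. So $W\subseteq M_{\neg(\beta\vee\alpha)}\subseteq M_{\neg\alpha}$, and $\alpha\notin T_d(W)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{main}]
We treat the four items together. Passing from sets of formulas to their models, and using $E_\Gamma=M_\Gamma\cap M_{K_\Gamma,H(\Gamma)}$, we see that
\begin{align*}
\cd9&\text{ says: if }M_\Gamma\subseteq M_\Delta,\text{ then }E_\Delta\cap M_\Gamma\subseteq E_\Gamma;\\
\cd{10}&\text{ says: if }E_\Gamma\subseteq M_\Delta\subseteq M_\Gamma,\text{ then }E_\Delta\subseteq E_\Gamma .
\end{align*}
These are Coherence and LM for the assignment $M_\Gamma\mapsto E_\Gamma$.

\step{Direction ``$\rightarrow$''.}
Let $\mu$ be a coherent DP choice function representing $\nm$, where $\mu$ is CP or $(A2)$ holds. Condition \cd0 holds because $K_\Gamma$ depends only on $M_\Gamma$. Apply Lemma~\ref{recover} to $V=\mu(M_\Gamma)$. Item~$(0)$ gives \cd6--\cd8. The hypothesis of item~$(2)$ is met, since CP means that $V\in\bC$ or $\Gamma$ is inconsistent. As $V$ and $E_\Gamma$ both lie in $\bD$, we get $\mu(M_\Gamma)=E_\Gamma$. Hence \cd9 holds, and so does \cd{10} if $\mu$ is LM.

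If $\mu$ is CP and $\Gamma$ is consistent, then $V\in\bC$, so $K_\Gamma=T(V)$. This set is closed under $\vdash$, is consistent, and contains $\Gamma$. That is \cd{11}.

\step{Direction ``$\leftarrow$''.}
Put $\mu(M_\Gamma):=E_\Gamma$. This is well defined: if $M_\Gamma=M_\Delta$, then \cd9 gives $E_\Delta\subseteq E_\Gamma$ and $E_\Gamma\subseteq E_\Delta$. Clearly $\mu$ is a DP choice function. It represents $\nm$ by Lemma~\ref{exist}, it is coherent by \cd9, and it is LM if \cd{10} holds.

If \cd{11} holds and $\Gamma$ is consistent, then $B_\Gamma=K_\Gamma$, so every $H_i(\Gamma)$ is empty and $E_\Gamma=M_{K_\Gamma}\in\bC$. Thus $\mu$ is CP.
\end{proof}

\subsection{The not necessarily definability preserving case}\label{nondp}

The same two lemmas suffice here. We use the function called $\mu_f$ in \cite{BN05a}, which Ben-Naim based on ideas of Schlechta \cite{Sch04}.

\begin{notation}
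For $V\in\bD$, put
\[
\nu(V):=\{v\in V:\text{ for all }\Delta\subseteq\cF,\text{ if }v\in M_\Delta\subseteq V,\text{ then }v\in E_\Delta\}.
\]
The last condition of \cite{BN05a} is that, for all $\Gamma\subseteq\cF$,
\begin{description}
\item[\cd{12}] $T(E_\Gamma)=T(\nu(M_\Gamma))$.
\end{description}
(The original has $M_{K_\Delta,H(\Delta)}$ for $E_\Delta$, which makes no difference as $v\in M_\Delta$.)
\end{notation}

\begin{proposition}\label{general}
Assume $(A1')$ and $(A3)$. Then:
\begin{description}
\item[$(0)$] $\nm$ is CP preferential-discriminative iff it satisfies \cd0, \cd6--\cd8, \cd{11}, and \cd{12}.
\end{description}
If $(A2)$ is assumed as well, then:
\begin{description}
\item[$(1)$] $\nm$ is preferential-discriminative iff it satisfies \cd0, \cd6--\cd8, and \cd{12}.
\end{description}
\end{proposition}

\begin{proof}
\textit{Direction ``$\rightarrow$''.}
Let $\mu$ be a coherent choice function representing $\nm$, where $\mu$ is CP or $(A2)$ holds. The arguments above for \cd0, \cd6--\cd8, and (in the CP case) \cd{11} did not use DP. It remains to check \cd{12}. We have
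\[
\mu(M_\Gamma)\subseteq\nu(M_\Gamma)\subseteq E_\Gamma .
\]
For the first inclusion, if $v\in\mu(M_\Gamma)$ and $v\in M_\Delta\subseteq M_\Gamma$, then $v\in\mu(M_\Delta)\subseteq E_\Delta$ by Coherence and Lemma~\ref{recover}~$(1)$. For the second, take $\Delta=\Gamma$. By Lemma~\ref{recover}~$(2)$, the two outer sets have the same theory, so the middle one has it too.

\step{Direction ``$\leftarrow$''.}
The choice function $\nu$ is coherent, since shrinking $V$ can only remove sets $\Delta$ from the test that defines $\nu(V)$. By Lemma~\ref{exist} and \cd{12}, $K_\Gamma=T_d(E_\Gamma)=T_d(\nu(M_\Gamma))$, so $\nu$ represents $\nm$. If \cd{11} holds and $\Gamma$ is consistent, then $E_\Gamma\in\bC$ as above, so $\nu(M_\Gamma)\in\bC$ by \cd{12}. Thus $\nu$ is CP.
\end{proof}

\begin{remark}\label{extra}
Neither direction ``$\leftarrow$'' used \cd0, so it is redundant in all six characterizations. Moreover, $H(\Gamma)=H_1(\Gamma)$ under the hypotheses of Lemma~\ref{exist}. Indeed, $H(\Gamma)\subseteq T(E_\Gamma)=T(W_\Gamma)=S_2(\Gamma)$, whereas $H_i(\Gamma)$ is disjoint from $S_2(\Gamma)$ for $i\geq2$.
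\end{remark}

\subsection{The non-compact case}\label{limit}

The characterizations are now proved. We add an example showing that the one use of compactness, in Lemma~\ref{exist}, cannot be avoided.

\begin{proposition}\label{counter}
Some semantic structure satisfying $(A2)$ and $(A3)$ carries a relation that satisfies \cd0 and \cd6--\cd{12}, but that no choice function represents.
\end{proposition}

\begin{proof}
We use valuations of $J_3$ on the atoms $q,p_0,p_1,\ldots$ Let $w$ give $\mathbf f$ to every atom. Let $u$ give $\mathbf t$ to $q$ and $\top$ to every $p_i$. Put
\[
U:=\{v\neq u: v(q)=\mathbf t\text{ and }v(p_0)=\top\},\qquad \cV:=U\cup\{w\}.
\]
By Section~\ref{many}, $(A2)$ and $(A3)$ hold. Also $U=M_q$ and $\{w\}=M_{\neg q}$. Define
\[
K_\Gamma:=\begin{cases}\{\alpha:u(\alpha)=\mathbf t\}&\text{if }M_\Gamma=U,\\ T_d(M_\Gamma\cap\{w\})&\text{otherwise.}\end{cases}
\]
If $M_\Gamma\neq U$, Lemma~\ref{recover} gives \cd6--\cd8 for $\Gamma$, and $E_\Gamma=M_\Gamma\cap\{w\}$.

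Suppose $M_\Gamma=U$. For $v\in U$, induction on $\alpha$ gives $\emptyset\neq v(\alpha)\subseteq u(\alpha)$. So $U\subseteq M_{K_\Gamma}$ and $B_\Gamma=T(U)$. On any finite set of formulas, $u$ agrees with a member of $U$: change $u$ at an atom $p_i$, $i\geq1$, that does not occur in them. Hence $1\in u(\alpha)$ for all $\alpha\in B_\Gamma$. This gives \cd8, and shows that $u(\beta)=\top$ for all $\beta\in N_\Gamma$. For such $\beta$, the same agreement shows that $1\in u(\alpha)$ for all $\alpha\in\Cn{B_\Gamma,\neg\beta}$. This gives \cd6. It also gives \cd7, where we get $u(\alpha)=u(\beta)=\top$ and so $u(\beta\vee\alpha)=\top$. Moreover, every $p_i\vee\neg p_i$ lies in $N_\Gamma$, so a member of $W_\Gamma$ would give $\top$ to every $p_i$. As $u\notin U$, we get $E_\Gamma=\emptyset$ from \eqref{EW}.

Thus $E_\Gamma=M_\Gamma\cap\{w\}$ for every $\Gamma$, which yields \cd9, \cd{10}, and \cd{12}. Condition \cd0 is clear. If $\Gamma$ is consistent, then $w\in M_\Gamma$, because $U\subseteq M_{p_0,\neg p_0}$. Then $K_\Gamma=T(\{w\})$, and \cd{11} follows.

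If $\mu$ represented $\nm$, Lemma~\ref{recover}~$(1)$ would give $\mu(U)\subseteq E_{\{q\}}=\emptyset$. Then $K_{\{q\}}=T_d(\emptyset)=\emptyset$, although $q\in K_{\{q\}}$.
\end{proof}

\section{Conclusion}\label{conclusion}

Ben-Naim's six characterizations follow from Lemmas~\ref{recover} and~\ref{exist}. They hold under compactness and $(A3)$, together with $(A2)$ for the three families without CP. In particular, for any set of atoms, all six hold for $J_3$ and the three CP ones hold for $\mathcal{FOUR}$. The two lemmas mention no choice function, so they remain available when Coherence and Local Monotonicity are replaced by other properties.

\begin{thebibliography}{KLM90}

\bibitem[Bel77]{Bel77}
N.~D. Belnap.
\newblock A useful four-valued logic.
\newblock In J.~M. Dunn and G.~Epstein, editors, \emph{Modern Uses of Multiple-Valued Logic}. Reidel, 1977.

\bibitem[BDP93]{BDP93}
S.~Benferhat, D.~Dubois, and H.~Prade.
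\newblock Argumentative inference in uncertain and inconsistent knowledge bases.
\newblock In \emph{Proceedings of the Conference on Uncertainty in Artificial Intelligence}, 1993.

\bibitem[BN05a]{BN05a}
J.~Ben-Naim.
\newblock Preferential and preferential-discriminative consequence relations.
\newblock \emph{Journal of Logic and Computation}, 15, 2005. Updated version: arXiv:cs/0506030.

\bibitem[BN05b]{BN05b}
J.~Ben-Naim.
\newblock Pivotal and pivotal-discriminative consequence relations.
\newblock \emph{Journal of Logic and Computation}, 15, 2005. Updated version: arXiv:cs/0603006.

\bibitem[DdC70]{DdC70}
I.~M.~L. D'Ottaviano and N.~C.~A. da~Costa.
\newblock Sur un probl\`eme de Ja\'skowski.
\newblock \emph{Comptes Rendus de l'Acad\'emie des Sciences de Paris}, 270, 1970.

\bibitem[KLM90]{KLM90}
S.~Kraus, D.~Lehmann, and M.~Magidor.
\newblock Nonmonotonic reasoning, preferential models and cumulative logics.
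\newblock \emph{Artificial Intelligence}, 44, 1990.

\bibitem[Pri91]{Pri91}
G.~Priest.
\newblock Minimally inconsistent LP.
\newblock \emph{Studia Logica}, 50, 1991.

\bibitem[Sch00]{Sch00}
K.~Schlechta.
\newblock New techniques and completeness results for preferential structures.
\newblock \emph{Journal of Symbolic Logic}, 65(2), 2000.

\bibitem[Sch04]{Sch04}
K.~Schlechta.
\newblock \emph{Coherent Systems}.
\newblock Elsevier, 2004.

\end{thebibliography}

\end{document}
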